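# The Order of Robustness in Targeted-Federated Learning: Minimax Limits When Sites Share a Propensity Score Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias of a doubly robust estimator is of order $\delta\varepsilon$, the product of the errors in the outcome and propensity score models. We ask how far data from $K$ additional sites can reduce it. We assume that the sites share an outcome regression, can be reweighted to the target covariate distribution, and treat at different rates. Their propensity scores have a known analytic link, unknown site-by-stratum intercepts, and a common omitted term bounded by $\varepsilon$.

For every link and almost all treatment rates, no estimator has worst-case error of smaller order than $\delta\varepsilon^{K+1}$, even with pooled data. For $K\ge3$, this limit is attainable if and only if the link belongs to Prentice's family, which includes the logit, probit and complementary log-log links. Signed site weights then attain it in one round of communication.

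For the cauchit link, and for links satisfying no algebraic differential equation, the exact order with $K\ge1$ and boundedly many strata is $\delta\varepsilon^{\lfloor K/2\rfloor+2}$. For the latter links, weighting is far from optimal. Order $k\ge3$ requires $2k-3$ sites with the best estimator, but as many sites as there are partitions of $k$ with the best weights.

## 1. INTRODUCTION

Studies of treatment effect heterogeneity often combine data from several hospitals or calendar years, usually to gain precision. Such sites may also treat similar patients at different rates. This variation carries information about confounding that the fitted models have left behind.

Zhao, Falvey, Shi, Chinchilli and Chen (2025), building on Han et al. (2025), proposed a one-round estimator of a working structural model in a target population. Each site contributes an augmentation term, and the terms are averaged with non-negative weights. Their consistency theorem requires a correct outcome regression (OR) model, or correct propensity score (PS) and density ratio models. Sources at which both the OR and PS models fail are to be screened out. The authors also name unrecorded fracture severity as a limitation of their study of eight annual Medicare cohorts. A variable of this kind may be omitted in the same way at every site.

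For one population, the product bias is optimal when only the sizes of the nuisance errors are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). This remains true under sup-norm error bounds. Faster rates are available under smoothness (Robins et al., 2008), or in partially linear models with independent non-Gaussian treatment noise (Mackey et al., 2018; Jin et al., 2025). Jin et al. also show that the product rate cannot be improved in that model for a binary treatment. A recent preprint (arXiv:2612.31778) obtains higher-order orthogonality when treatment requires several conditions to hold jointly.

The closest constructions come from instrumental variables, since the site acts as an instrument once covariate distributions are aligned. Heckman (1979), Brinch et al. (2017) and Kline and Walters (2019) extrapolate in the treatment probability under a finite-dimensional model for the dependence of outcomes on unobservables. Our signed weights use their extrapolation idea, but we assume no such model. Park and Tchetgen Tchetgen (2026) study separable treatment choice with an instrument. Olivas-Martinez and Tchetgen Tchetgen (2026) derive instrumental variable bounds under the marginal sensitivity model. To our knowledge, the best order of bias attainable with a given number of sites has not been determined.

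We make two contributions for sites that share a PS error. First, we prove that each source can add at most one power of that error, for almost all treatment rates, and we characterize the links that attain this limit. Second, we find the exact order for two classes of links that do not attain it. For one of them we prove a superpolynomial gap in the number of sites needed by weighting and by unrestricted estimation.

Section 2 gives the model and results. Section 3 gives a numerical illustration, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. METHODOLOGY

### 2.1 Basic setup

Site $m=1$ is the target, and sites $m=2,\dots,K+1$ are sources. Site $m$ holds $n_m$ independent copies of $(X,A,Y)\in\mathbb R^d\times\{0,1\}\times[0,1]$. The sites are independent, and $n\le n_m\le Ln$ for a constant $L\ge2$. We write $Q_m$ for the covariate law, $E_m$ for expectation and $\pi_m(x)$ for the PS at site $m$.

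A *link* is a real-analytic distribution function $F$ on $\mathbb R$ with density $f=F'>0$. The analyst is given $F$ and three working objects:

- an outcome regression $g$ with values in $[0,1]$;
- density ratios $\rho_m$ with values in $[1/L,L]$, where $\rho_1=1$;
- a stratification $V=V(X)\in\{1,\dots,S\}$.

These may have been fitted on separate data. Let $n^{-1/2}\le\delta\le1$, $0<\varepsilon\le1$ and $0\le\tau\le1$.

**Assumption 1** (Common outcome regression). $E_m(Y\mid A=1,X)=\mu(X)$ for all $m$, and $E_1|\mu-g|\le\delta$.

**Assumption 2** (Density ratios). $\rho_m\,dQ_m=\exp(\xi_m)\,dQ_1$, where $|\xi_m|\le\tau$.

**Assumption 3** (Shared PS error). For unknown functions $a_m$, $u$ and $u_m$,
$$\pi_m(x)=F\{a_m(V(x))+u(x)+u_m(x)\},\qquad |u|\le\varepsilon,\quad |u_m|\le\tau .$$

**Assumption 4** (Treatment rates). In each stratum $v$ of positive probability, the reweighted treatment rates
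$$p_{mv}=\frac{E_m(\rho_mA\mid V=v)}{E_m(\rho_m\mid V=v)}$$
form a vector $p_v$ in a given nonempty compact set $\mathcal R\subset(0,1)^{K+1}$.

Thus $\varepsilon$ measures the PS error common to all sites, and $\tau$ measures the errors specific to a site. No smoothness is imposed on $\mu$ or $u$. Two settings motivate the model.

*An omitted confounder.* The vector $X$ may have unrecorded coordinates, provided the working objects and subgroups do not use them. With the logit link, Assumption 3 is then a multi-site form of the sensitivity model of Rosenbaum (2002). Assumption 2 requires reweighting to align the unrecorded coordinates too.

*A black-box PS.* Suppose $\pi_m=F(a_m+s(x))$, and a bounded estimate of $s$ has sup-norm error at most $\varepsilon/2$. Binning that estimate at width $\varepsilon/2$ gives Assumption 3 with $S=O(1/\varepsilon)$.

### 2.2 The estimand and the order of robustness

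Under consistency and ignorability given $X$, the structural parameter of Zhao et al. depends on the outcomes only through quantities of the form
$$\theta=E_1\{\eta(X)\mu(X)\},\qquad |\eta|\le1,$$
and their control-arm analogues. The control arm is handled by replacing $A$ with $1-A$ and $F(a)$ with $1-F(-a)$. We therefore study
$$\mathfrak M=\inf_{\hat\theta}\ \sup\ E|\hat\theta-\theta|.$$
The supremum is over Assumptions 1–4, and the infimum is over all estimators, including those that pool individual records. Put
$$r_k=n^{-1/2}+\delta\tau+\delta\varepsilon^k .$$
We call $k$ the *order of robustness* when $\mathfrak M\asymp r_k$. Double robustness corresponds to $k=1$.

All lower bounds on $\mathfrak M$ use the following condition on the given objects.

**Assumption 5** (Nondegeneracy). We have $1/L\le g\le1-1/L$. There is an atomless law $Q$ such that each $dQ/\rho_m$ is a probability law. The function $\eta$ is the indicator of a union of strata with $Q$-probability at least $1/L$.

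Our lower-bound constructions change only the treated mean in this subgroup. They therefore apply also to the treatment-by-subgroup coefficient in a saturated linear or logistic structural model.

Implied constants depend only on $F$, $K$, $L$ and $\mathcal R$. A statement holds *for almost all rates* if it holds for every $\mathcal R$ avoiding a relatively closed null subset of $(0,1)^{K+1}$ determined by $F$ and $K$.

### 2.3 Identification and estimation

#### 2.3.1 Bias as a function of the treatment rate

Consider one stratum, with $\tau=0$. Write $U=u(X)/\varepsilon$ and $e=\eta(\mu-g)$. We call the joint law of $(U,e)$ a *latent structure*. The quantity to be estimated is $\bar e=Ee$.

For a treatment rate $p$, define $a(p)$ and $y(p)$ by
$$EF\{a(p)+\varepsilon U\}=p,\qquad y(p)=E[e\,F\{a(p)+\varepsilon U\}].$$
The augmentation term of a site with rate $p$ converges to $y(p)/p$.

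The expansion of $y$ is indexed by partitions $\lambda=(\lambda_1\ge\dots\ge\lambda_r)$ with $r\ge1$ and all parts at least 2. Let $|\lambda|=\sum_i\lambda_i$ and $D=f^{-1}\,d/da$. Define
$$\Psi_{(j)}=F^{(j-1)},\qquad \Psi_\lambda=D^{r-2}\Big(\frac{F^{(\lambda_1)}\cdots F^{(\lambda_r)}}{f}\Big)\quad(r\ge2).$$
With $U_0=U-EU$, put
$$x_j=\frac{EU_0^j}{j!},\qquad z_j=\frac{E\{(e-\bar e)U_0^{j-1}\}}{(j-1)!},\qquad c_\lambda=\frac{(-1)^{r-1}}{s_\lambda}\sum_{i=1}^r z_{\lambda_i}\prod_{l\ne i}x_{\lambda_l},$$
where $s_\lambda$ is the product of the factorials of the multiplicities in $\lambda$.

**Lemma 1.** *Fix $k\ge1$. Uniformly over latent structures and over $p$ in a compact subset of $(0,1)$, we have $|y'(p)|\lesssim E|e|$ and*
$$y(p)=\bar e\,p+\sum_{|\lambda|\le k}\varepsilon^{|\lambda|-1}c_\lambda\Psi_\lambda\{F^{-1}(p)\}+O(\varepsilon^kE|e|).\tag{1}$$

The first bias terms are
$$\varepsilon z_2F'+\varepsilon^2z_3F''+\varepsilon^3\{z_4F'''-x_2z_2(F'')^2/F'\}.$$
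The last term appears because a site reveals its treatment rate but not its intercept. It is the first place where links behave differently. The derivatives of $F$ alone already impose a limit.

**Theorem 1.** *Under Assumptions 1–5, for every link and almost all rates, $\mathfrak M\gtrsim r_{K+1}$.*

If $\tau\ge\varepsilon$, this bound is at least of order $\delta\varepsilon$. Any gain over the product rate therefore depends on the error being shared.

#### 2.3.2 Targeted-federated learning with signed weights

Let $\hat p_{mv}$ and $\hat y_{mv}$ be the normalized $\rho_m$-weighted sample means of $A$ and $A\eta(Y-g)$ in stratum $v$ at site $m$. Define
$$\hat\theta=\frac1{n_1}\sum_{i\in\text{target}}\{\eta(X_i)g(X_i)+\hat T_{V(X_i)}\},\qquad \hat T_v=\sum_{m=1}^{K+1}w_m(\hat p_v)\frac{\hat y_{mv}}{\hat p_{mv}}.\tag{2}$$
This is a stratified, self-normalized version of the estimator of Zhao et al., with one OR model used at all sites. The target sends $g$, $V$ and the summaries needed to fit $\rho_m$. Each source returns $2S$ numbers.

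We set $\hat T_v=0$ if some site has no subject in stratum $v$. We also multiply the weights by a smooth cutoff that equals one near $\mathcal R$ and has compact support in the set where they are defined.

Consider the weights solving
$$\sum_m w_m=1,\qquad \sum_m w_m\frac{F^{(j)}\{F^{-1}(p_m)\}}{p_m}=0\quad(1\le j\le K).\tag{3}$$
They do not involve $\delta$, $\varepsilon$ or $\tau$. For the logit link they are $w_m=\prod_{l\ne m}(1-p_l)/(p_m-p_l)$, which extrapolate to a site that treats everyone. For the probit link with $K=1$, they eliminate the inverse Mills ratio, as in Heckman (1979).

Call $F$ a *Prentice link* if, after an invertible affine change of variable, its density is proportional to
$$\frac{\exp(\alpha t)}{\{1+\exp(t)\}^{\alpha+\beta}},\qquad \exp\{\alpha t-\exp(t)\},\qquad\text{or}\qquad \exp(-t^2/2),$$
where $\alpha,\beta>0$. This is the dose-response family of Prentice (1976), with its log-gamma and normal limits.

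**Theorem 2.** *Suppose Assumptions 1–5 hold.*

*(a) Let $F$ be a Prentice link, let every vector in $\mathcal R$ have distinct coordinates, and let $S\le L\sqrt n$. Then $\mathfrak M\asymp r_{K+1}$, and estimator (2) with weights (3) attains this rate.*

*(b) If $F$ is not a Prentice link and $K\ge3$, then $\mathfrak M\gtrsim r_K$ for almost all rates.*

Consider the black-box setting of Section 2.1 with a Prentice link, fixed distinct intercepts and $\tau=O(n^{-1/2})$. Part (a) gives root-$n$ estimation from a PS error of order $n^{-1/(2K+2)}$, even when the OR model is inconsistent.

### 2.4 Extension to other links

Call $F$ *generic* if no nonzero real polynomial in finitely many of $F,F',F'',\dots$ vanishes identically. An example is $F(a)=\operatorname{expit}[\psi\{\exp(a)\}]$, where $\psi$ is the digamma function. Indeed, solutions of algebraic differential equations are closed under composition and integration, and the gamma function satisfies no such equation (Hölder, 1887).

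**Theorem 3.** *Suppose Assumptions 1–5 hold, $K\ge1$ and $S\le L$. Let $F$ be generic, or let it be the cauchit link $1/2+\arctan(a)/\pi$. Then, for almost all rates,*
$$\mathfrak M\asymp r_{\lfloor K/2\rfloor+2}.$$
*The rate is attained from the same site summaries as in (2). For the cauchit link it is attained by signed weights.*

Our estimator for generic links is nonlinear in the augmentation terms. The next result shows that weights cannot replace it. For a rate vector $p$, define the worst-case limiting bias of weights $w$ in one stratum by
$$B(w)=\sup_{|U|\le1,\ |e|\le\delta}\Big|\sum_m w_m\frac{y(p_m)}{p_m}-\bar e\Big|.$$
The weights may depend on $F$, $p$, $\varepsilon$ and $\delta$. Let $\operatorname{par}(k)$ be the number of integer partitions of $k$.

**Theorem 4.**

*(a) For every link, every $p\in\mathcal R$ and all non-negative weights summing to one, $B(w)\asymp\delta\varepsilon$.*

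*(b) For a generic link and almost all rates,*
$$\inf_{w\in\mathbb R^{K+1}}B(w)\asymp\delta\varepsilon^{k},\qquad k=\max\{j:\operatorname{par}(j)\le K+1\}.$$

Since $\log\operatorname{par}(k)\sim\pi\sqrt{2k/3}$ (Hardy and Ramanujan, 1918), the exponent in (b) is asymptotic to $3(\log K)^2/(2\pi^2)$. The optimal exponent in Theorem 3 is asymptotic to $K/2$.

## 3. NUMERICAL ILLUSTRATION

**Sites required.** The table gives the smallest number of sites, including the target, that yields order $k$ for almost all rates.

| Order $k$ | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Prentice link, best estimator | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
| Cauchit or generic link, best estimator | 2 | 3 | 5 | 7 | 9 | 17 | 37 |
| Generic link, best weights | 2 | 3 | 5 | 7 | 11 | 42 | 627 |

**An exact example.** Take the logit link, one stratum, $\eta=1$ and $g=0.5$. Let $(u,\mu)$ equal $(\log2,\,0.7)$ or $(-\log2,\,0.3)$ with equal probability. Three sites with intercepts $\log2$, $0$ and $-\log2$ have treatment rates $0.65$, $0.5$ and $0.35$.

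Their biases are $3/65$, $1/15$ and $3/35$. Every non-negative weighted average therefore has bias above $0.046$, whichever sites are selected. The weights (3) are $(65,-91,35)/9$, and give bias $-1/135\approx-0.007$. Their Euclidean norm is about 13, so the reduction is useful only in large samples.

## 4. DISCUSSION

Sites at which both working models fail can still reduce bias, provided they share the PS error and treat at different rates. The link determines the size of the gain. With at least three sources, the Prentice links are exactly those for which every source contributes a full order.

The results have several limitations. The link must be known, and the common error is bounded in sup norm. We determine orders for fixed $K$, and the constants can be large when $K$ is large or treatment rates are close. The estimator for generic links uses $\varepsilon$, and we give no efficient algorithm for it. The exact order for links outside Theorems 2(a) and 3 remains open.

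## SUPPLEMENTARY MATERIAL

Throughout, $h=f'/f$, $q_j=f^{(j)}/f$ and $b_m=F^{-1}(p_m)$. We call the $b_m$ the nodes.

### S1. Preliminaries and proof of Lemma 1

We use three facts.

**(F1)** *The functions $F,F',F'',\dots$ are linearly independent.* A linear relation would give a constant-coefficient differential equation for $f$. The continuous Fourier transform of $f$ would then vanish outside a finite set, which is impossible. In particular, $h$ is not constant.

**(F2)** *If $N$ analytic functions are linearly independent, their matrix of values at the nodes has rank $\min(N,K+1)$ for almost all rates.* Independence makes some minor of that size nonzero at some choice of nodes. That minor is analytic in the nodes, so its zero set is closed and null.

**(F3)** *The ratio $\Psi_\lambda/f$ is a real polynomial in the $q_j$, homogeneous of weight $|\lambda|-2$ when $q_j$ has weight $j$.* This is clear for $r=1$. For $r\ge2$, start from $f^{r-1}\prod_iq_{\lambda_i-1}$ and use
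$$D(f^iP)=f^{i-1}(iq_1P+P'),\qquad q_j'=q_{j+1}-q_1q_j.$$

*Proof of Lemma 1.* Replacing $U$ by $U_0$ shifts $a(p)$ and leaves $y(p)$ unchanged. After this replacement, $|a(p)-F^{-1}(p)|\le2\varepsilon$. All arguments of $F$ thus lie in a compact set on which $f$ is bounded below.

By implicit differentiation, each fixed derivative of $a$ in $(p,\varepsilon)$ is uniformly bounded. The corresponding derivatives of $y$ are $O(E|e|)$. It remains to compute the Taylor coefficients at $\varepsilon=0$, which can be done with formal series.

Use $t=F(a)$ as the variable, so that $d/dt=D$. Then $p=t+M(t)$ and $y=\bar ep+G(t)$, where
$$M=\sum_{j\ge2}\varepsilon^jx_jF^{(j)},\qquad G=\sum_{j\ge2}\varepsilon^{j-1}z_jF^{(j-1)}.$$
Lagrange's inversion formula gives
$$G(t)=G(p)+\sum_{r\ge2}\frac{(-1)^{r-1}}{(r-1)!}D^{r-2}\{M^{r-1}DG\}(p).$$
Substitute $DG=\sum_j\varepsilon^{j-1}z_jF^{(j)}/f$ and collect equal products to obtain (1). ∎

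### S2. A general lower bound

The *base structure* has $U$ uniform on $[-1,1]$ and $e=\delta U/2$. Write its moments as $x_j^\circ$ and $\delta z_j^\circ$, so that $z_2^\circ=1/6$.

**Lemma 2.** *Fix $k$. Every vector $(\bar e/\delta,(x_j),(z_j/\delta))$, with $2\le j\le k+1$, in a fixed neighborhood of $(0,x^\circ,z^\circ)$ is realized by a latent structure with $|U|\le1$ and $|e|\le\delta$. The structures can be chosen so that $y(p)$ is continuous in this vector.*

*Proof.* Give $U$ the density $\{1+P_1(t)\}/2$ on $[-1,1]$, and put
$$e=\bar e+\delta\,\frac{U/2+P_2(U)}{1+P_1(U)}.$$
Here $P_1$ and $P_2$ are polynomials of degrees at most $k+1$ and $k$. We require $\int P_1=\int tP_1=\int P_2=0$, and prescribe their remaining moments to give the desired $x_j$ and $z_j$.

The Gram matrices of the monomials are invertible. Hence $P_1$ and $P_2$ depend linearly on the deviations from the base moments. For small deviations the density is positive and $|e|\le\delta$. ∎

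Define
$$\mathcal V_k=\operatorname{span}\big(\{F^{(j)}:1\le j\le k\}\cup\{hF^{(j)}:2\le j\le k-1\}\big).$$

**Lemma 3.** *Suppose that, for some $p\in\mathcal R$, evaluation at the nodes maps $\mathcal V_k$ onto $\mathbb R^{K+1}$. Then $\mathfrak M\gtrsim r_k$ under Assumption 5.*

*Proof.* By monotonicity of the model, we may take $\varepsilon$ below a fixed constant and replace $\delta$ by $\delta/(2L)$.

*Step 1: two structures with the same site summaries.* Use Lemma 2 to perturb the base structure, setting $\bar e=c\delta\varepsilon^k$ and
$$z_{j+1}=\delta(z_{j+1}^\circ+\varepsilon^{k-j}\alpha_j)\quad(1\le j\le k),\qquad x_j=x_j^\circ+\varepsilon^{k-1-j}\beta_j\quad(2\le j\le k-1).$$
Apply (1), with $k+1$ in place of $k$, to both structures.

The change in $z_{j+1}$ alters the term indexed by $\lambda$ by $O(\delta\varepsilon^{k+|\lambda|-j-1})$. It affects only $\lambda$ having a part $j+1$, so the exponent exceeds $k$ unless $\lambda=(j+1)$.

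The change in $x_j$ alters that term by $O(\delta\varepsilon^{k+|\lambda|-j-2})$. It affects only $\lambda$ having a part $j$ and at least one other part, so the exponent exceeds $k$ unless $\lambda=(j,2)$.

Since $\Psi_{(j,2)}=hF^{(j)}$, we obtain
$$\frac{\Delta y(p_m)}{\delta\varepsilon^k}=cp_m+\sum_j\alpha_jF^{(j)}(b_m)-\frac16\sum_j\beta_j(hF^{(j)})(b_m)+O(\varepsilon).$$

The linear map in $(\alpha,\beta)$ is onto. Using a right inverse, parametrize $(\alpha,\beta)$ by its image $t$ in a small closed ball. The right side becomes $cp+t+R(t)$, where $R$ is continuous and uniformly $O(\varepsilon)$.

For small $c>0$ and $\varepsilon$, the map $t\mapsto-cp-R(t)$ sends the ball to itself. Brouwer's theorem gives a fixed point. The two structures then have identical $y(p_m)$ for every $m$, while their means $\bar e$ differ by $c\delta\varepsilon^k$.

*Step 2: the full data do not distinguish them.* We use a fine-partition mixture in the manner of Robins and Ritov (1997). Take $dQ_m=dQ/\rho_m$. Refine the strata into finitely many cells of $Q$-mass at most $\kappa$. On each cell choose a measurable function $T$ that is uniform on $[0,1)$ under the conditional law of $Q$.

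Represent either structure as the law of $\Phi(T)$ for a measurable map $\Phi$. Draw independent uniform variables $W$, one per cell, and set
$$(U(x),e(x))=\Phi\{(T(x)+W)\bmod1\}.$$
Let $\pi_m=F\{a(p_m)+\varepsilon U\}$ and $\mu=g+\eta e$. Let $Y$ be binary, with mean $1/2$ among controls. Every realization satisfies Assumptions 1–4 and has
$$\theta=E_Q(\eta g)+Q(\eta=1)\,\bar e.$$

Condition on sampled covariates lying in distinct cells. Under the mixture, the pairs $(A,Y)$ are then independent, with
$$\Pr(A=1\mid X)=p_m,\qquad \Pr(A=Y=1\mid X)=p_mg(X)+\eta(X)y(p_m).$$
These probabilities agree for the two structures. The total variation distance between the mixtures is therefore at most the probability of a shared cell, which is at most $L\kappa(\sum_m n_m)^2$. Letting $\kappa\to0$, Le Cam's two-point inequality gives $\mathfrak M\gtrsim\delta\varepsilon^k$.

*Step 3: the other terms.* Let $Z$ be a fair sign. Take $u=0$, $\pi_m=p_m(1+c\tau Z)$ and $e=\delta(Z-c\tau)/2$. For small $c$ this has $|u_m|\le\tau$. It satisfies $E\pi_m=p_m$, $E(e\pi_m)=0$ and $\bar e=-c\delta\tau/2$. Comparing it with $e=0$ as in Step 2 gives $\mathfrak M\gtrsim\delta\tau$.

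Finally, take $\pi_m=p_m$ and compare $e=0$ with $e=cn^{-1/2}$. The Kullback–Leibler divergence is $O(c^2)$, so $\mathfrak M\gtrsim n^{-1/2}$. ∎

*Proof of Theorem 1.* By (F1) and (F2), the values of $F',\dots,F^{(K+1)}$ span $\mathbb R^{K+1}$ for almost all rates. Apply Lemma 3 with $k=K+1$. ∎

### S3. A general upper bound for weights

Let $\omega_v=Q_1(V=v)$. Let $\bar e_v$, $\delta_v=E_1(|e|\mid V=v)$ and $y_v(\cdot)$ refer to the latent structure in stratum $v$ under $Q_1$. Then
$$\theta=E_1(\eta g)+\sum_v\omega_v\bar e_v,\qquad \sum_v\omega_v\delta_v\le\delta.$$

Let $y_{mv}$ be the population version of $\hat y_{mv}$. Assumptions 3 and 4 keep $a_m(v)$ in a compact set. Removing $u_m$ and $\xi_m$ changes $p_{mv}$ by $O(\tau)$ and $y_{mv}$ by $O(\tau\delta_v)$. The derivative bound in Lemma 1 therefore gives
$$y_{mv}=y_v(p_{mv})+O(\tau\delta_v).\tag{4}$$

Let $N_{mv}$ be the stratum counts, and put $H_v=\sum_m(1+N_{mv})^{-1}$ and $\hat\omega_v=N_{1v}/n_1$. Since $Q_m(V=v)\gtrsim\omega_v$, the binomial law gives $E(1+N_{mv})^{-1}\lesssim(n\omega_v)^{-1}$. Using independence for $m\ne1$ and $\hat\omega_v/(1+N_{1v})\le1/n$ for $m=1$, we get
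$$E\sum_v\hat\omega_vH_v\lesssim\frac Sn,\qquad E\sum_v\hat\omega_v^2H_v\lesssim\frac1n+\frac S{n^2}.\tag{5}$$

**Lemma 4.** *Let $S\le L\sqrt n$. Suppose the weights are smooth near $\mathcal R$, sum to one, and satisfy $\sum_mw_m\Psi_\lambda(b_m)/p_m=0$ for all $|\lambda|\le k$. Then estimator (2) has risk $O(r_k)$.*

*Proof.* Let $T_v$ be the population version of $\hat T_v$. By (1) and (4),
$$|T_v-\bar e_v|\lesssim\delta_v(\tau+\varepsilon^k).$$
The target average of the bounded variable $\eta g+T_V$ thus estimates $\theta$ with risk $O(r_k)$.

Given all counts, the $\hat T_v$ are independent and bounded. If no count in stratum $v$ is zero, $\hat T_v$ is a function, with bounded first and second derivatives, of the sample means of $\rho_m$, $\rho_mA$ and $\rho_mA\eta(Y-g)$. Its conditional variance and its conditional bias relative to $T_v$ are therefore $O(H_v)$. The same bounds are trivial if a count is zero.

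By (5), $E|\sum_v\hat\omega_v(\hat T_v-T_v)|\lesssim n^{-1/2}+S/n\lesssim n^{-1/2}$. ∎

### S4. Proof of Theorem 2

We first show that $F$ is a Prentice link if and only if
$$h'=P(h)\quad\text{for a polynomial }P\text{ of degree at most two}.\tag{6}$$
Direct differentiation verifies (6) for the three Prentice densities. Conversely, suppose (6) holds. Then $h$ is a nonconstant solution defined on all of $\mathbb R$.

- If $P$ is constant, $h$ is affine.
- If $P$ has degree one, $h=c_1+c_2\exp(c_3a)$.
- If $P$ has degree two, $h$ must lie between two distinct real roots, since every other nonconstant solution blows up at a finite point. Hence $h=c_1+c_2\operatorname{expit}(c_3a+c_4)$.

Integrating $f'/f=h$ and requiring integrability gives the normal, log-gamma and first Prentice densities, respectively. In each case $h$ is strictly monotone.

*Part (a).* By (6) and $q_{j+1}=q_j'+hq_j$, each $q_j$ is a polynomial in $h$ of degree at most $j$. By (F1) and a dimension count,
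$$\operatorname{span}\{F',\dots,F^{(j)}\}=\{fP(h):\deg P\le j-1\}.\tag{7}$$
Since the values $h(b_m)$ are distinct, Lemma 3 applies with $k=K+1$.

Next we show that (3) is nonsingular. Otherwise a nontrivial combination of $F,\dots,F^{(K)}$ vanishes at all $K+1$ nodes. It also tends to zero at $-\infty$. By Rolle's theorem its derivative has at least $K+1$ zeros. But that derivative is $f$ times a nonzero polynomial in $h$ of degree at most $K$, a contradiction.

By (F3) and (7), every $\Psi_\lambda$ with $|\lambda|\le K+1$ lies in the span of $F',\dots,F^{(K)}$. Thus the weights (3) satisfy Lemma 4 with $k=K+1$.

*Part (b).* If $\dim\mathcal V_K\ge K+1$, the result follows from (F2) and Lemma 3. We show that otherwise (6) holds. Put
$$W=\operatorname{span}\{F',\dots,F^{(K)}\},\qquad W_0=\operatorname{span}\{F',\dots,F^{(K-1)}\}.$$
If $\dim\mathcal V_K=K$, then $hW_0\subset W$, where we also use $hF'=F''$.

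On $\phi\in W$, impose successively the conditions $\phi\in W_0$, $h\phi\in W_0$, …, $h^{K-2}\phi\in W_0$. Given the preceding conditions, each function in this list belongs to $W$. Each condition is therefore a single linear equation. There are $K-1$ equations, so some $\phi\ne0$ satisfies them all.

The functions $\phi,h\phi,\dots,h^{K-1}\phi$ belong to $W$. They are independent because $h$ is nonconstant and analytic. Hence
$$W=\{\phi P(h):\deg P\le K-1\}.\tag{8}$$

Since $K\ge3$, both $\phi$ and $h\phi$ lie in $W_0$, and their derivatives lie in $W$. It follows that
$$h'=\{(h\phi)'-h\phi'\}/\phi$$
is a polynomial in $h$, of degree $\ell$ say. Then every $q_j$ is a polynomial in $h$, and so is $\phi/f$. By (8), $f/\phi$ is also a polynomial in $h$. Thus $\phi/f$ is constant, and (8) gives $\deg q_{K-1}\le K-1$.

If $\ell\ge3$, however, the recursion for $q_j$ gives
$$\deg q_{K-1}=1+(K-2)(\ell-1)>K-1.$$
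Therefore $\ell\le2$, which is (6). ∎

### S5. Proof of Theorem 3

Put $k=\lfloor K/2\rfloor+2$. Then
$$\max(k,2k-3)\le K+1\le2k-2.\tag{9}$$
For the lower bound, it suffices by Lemma 3 and (F2) to show that the $2k-2$ generators of $\mathcal V_k$ are independent.

**The cauchit link.** Let $\mathrm i=\sqrt{-1}$. For $j\ge1$, the principal part of $F^{(j)}$ at $\mathrm i$ is $\gamma_j(a-\mathrm i)^{-j}$, with $\gamma_j$ nonzero and purely imaginary. Also,
$$h=-(a-\mathrm i)^{-1}+\mathrm i/2+O(a-\mathrm i).$$
For $j\ge2$, the highest pole order at which $hF^{(j)}$ has a coefficient with nonzero real part is therefore exactly $j$. Taking real parts of these coefficients shows that the $hF^{(j)}$ are independent modulo the span of $F',F'',\dots$. This proves the lower bound.

For the upper bound, note that $q_j$ is a real rational function, bounded at infinity, with poles only at $\pm\mathrm i$. Moreover $(a-\mathrm i)^jq_j\to(-1)^jj!$ as $a\to\mathrm i$.

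By (F3), each $\Psi_\lambda$ with $|\lambda|\le k$ is a real rational function that is $O(a^{-2})$ at infinity and has poles only at $\pm\mathrm i$, of order at most $k-1$. It is determined by its principal part at $\mathrm i$. The coefficient of order $k-1$ is imaginary by the limit above. The coefficient of order one is imaginary by the decay at infinity.

These functions thus span a real space of dimension at most $\max(1,2k-4)\le K$, which does not contain $F$. By (F2), the linear system for the weights in Lemma 4, written in a basis of this space, has full row rank for almost all rates. Its minimum-norm solution is smooth in $p$, so Lemma 4 applies.

**Generic links.** We need two lemmas.

**Lemma 5.** *For a generic link, $F$ and all the $\Psi_\lambda$ are linearly independent.*

*Proof.* By genericity we may treat $F_j=F^{(j)}$ as independent variables. Order Laurent monomials lexicographically, giving priority to higher derivatives. The leading monomial of $\Psi_\lambda$ is
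$$F_{\lambda_1+r-2}F_{\lambda_2}\cdots F_{\lambda_r}F_1^{1-r}.$$
For $r\le2$ this is the definition. For $r\ge3$ it arises by applying every derivative to one largest factor, and its coefficient is positive. These monomials are distinct for distinct $\lambda$, and none equals $F_0$. ∎

The generators of $\mathcal V_k$ are the functions $\Psi_{(j+1)}$ and $\Psi_{(j,2)}$, so Lemma 5 gives the lower bound.

**Lemma 6.** *For a generic link and almost all rates, any two latent structures $(U,e)$ and $(\tilde U,\tilde e)$ satisfy, uniformly for $p\in\mathcal R$,*
$$|E\tilde e-Ee|\lesssim\max_m|\tilde y(p_m)-y(p_m)|+\varepsilon^k(E|e|+E|\tilde e|).$$

*Proof. Step 1: the exceptional rates.* Consider functions
$$\varphi=\sum_{j=0}^{k-1}t_jF^{(j)}-\frac1f\sum_{i,j=2}^kC_{ij}F^{(i)}F^{(j)},\tag{10}$$
where $\|(t,C)\|=1$, $\operatorname{rank}C\le1$, and $C_{ij}=0$ for $i+j>k$. The parameter set is compact.

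No such $\varphi$ vanishes identically. Indeed, if $C\ne0$, the double sum is a product of two nonzero linear forms in $F'',F''',\dots$. It cannot cancel a multiple of $F'$ for a generic link. If $C=0$, use (F1).

Write a nonzero $C$ as $(\alpha_i\beta_j)$, and let $i_0$ and $j_0$ be the largest indices with $\alpha_{i_0}\ne0$ and $\beta_{j_0}\ne0$. Then $i_0+j_0\le k$. Such matrices form a manifold of dimension $(i_0-1)+(j_0-1)-1\le k-3$. By (9), the parameter set is thus a finite union of manifolds of dimension at most $\max(k,2k-3)-1\le K$.

Let $\mathcal N$ be the set of node vectors at all of whose coordinates some one $\varphi$ vanishes. It is closed by compactness. We show that it is null by a dimension count in the spirit of Sontag (2002).

At each zero $b_m$ of $\varphi$, there is a $d_m\ge0$ with $\varphi^{(d_m)}(b_m)=0\ne\varphi^{(d_m+1)}(b_m)$. For fixed $(d_m)$, the implicit function theorem makes the node vector locally a smooth function of the parameters. Thus $\mathcal N$ lies in a countable union of smooth images of manifolds of dimension at most $K$, and is null in $\mathbb R^{K+1}$. Take $\mathcal R$ to avoid the corresponding rates.

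*Step 2: the difference of two structures.* By homogeneity, assume $E|e|+E|\tilde e|=1$. Center $U$ and $\tilde U$, and put
$$P(a)=EF(a+\varepsilon U),\qquad G(a)=E\{(e-\bar e)F(a+\varepsilon U)\},$$
with $\tilde P$ and $\tilde G$ defined likewise. Let $P(a_m)=\tilde P(\tilde a_m)=p_m$. By Cauchy's mean value theorem, for some $\zeta_m$ between $a_m$ and $\tilde a_m$,
$$G(\tilde a_m)-G(a_m)=-\frac{G'(\zeta_m)}{P'(\zeta_m)}(\tilde P-P)(\tilde a_m).$$

Put $\sigma_j=\varepsilon^jx_j$ and $\nu_j=\varepsilon^{j-1}z_j$, and let $\Delta$ denote the difference between the structures. Taylor expansion gives
$$\Delta y(p_m)=\Delta\bar e\,p_m+\sum_{j=2}^k\Delta\nu_jF^{(j-1)}(\tilde a_m)-\sum_{i,j=2}^k\nu_i\,\Delta\sigma_j\frac{F^{(i)}(\zeta_m)F^{(j)}(\tilde a_m)}{P'(\zeta_m)}+O(\varepsilon^k).\tag{11}$$
Set $t=(\Delta\bar e,\Delta\nu_2,\dots,\Delta\nu_k)$ and $C_{ij}=\nu_i\Delta\sigma_j$. The matrix $C$ has rank at most one, and $C_{ij}=O(\varepsilon^k)$ when $i+j>k$.

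*Step 3: compactness.* If the lemma fails, there is a sequence along which
$$\frac{|\Delta\bar e|}{\max_m|\Delta y(p_m)|+\varepsilon^k}\to\infty.$$
Since $|\Delta\bar e|\le1$, we have $\varepsilon\to0$. Both $\Delta y(p_m)$ and $\varepsilon^k$ are $o(\|(t,C)\|)$.

Pass to a subsequence along which $p$ and $(t,C)/\|(t,C)\|$ converge. The latter limit is an admissible parameter in (10). Moreover, $\tilde a_m$ and $\zeta_m$ tend to the limiting node $b_m$, and $P'(\zeta_m)\to f(b_m)$. Dividing (11) by $\|(t,C)\|$ shows that the limiting $\varphi$ vanishes at every node. This contradicts the choice of $\mathcal R$. ∎

We now define the estimator. In stratum $v$, choose $\tilde p\in\mathcal R$ and a structure with $|\tilde U|,|\tilde e|\le1$ that minimize, to within $1/n$,
$$\|\tilde p-\hat p_v\|+\max_m|\tilde y(\tilde p_m)-\hat y_{mv}|+\varepsilon^kE|\tilde e|.$$
The criterion depends on a candidate through finitely many numbers, so a measurable choice can be made from a countable dense family. Use $\hat T_v=E\tilde e$ in (2), keeping the convention for empty strata.

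Let $\epsilon_v^*=\|\hat p_v-p_v\|+\max_m|\hat y_{mv}-y_{mv}|$. By (4), the criterion at the true structure is $O\{\epsilon_v^*+\delta_v(\tau+\varepsilon^k)\}$. Since $\tilde y$ is uniformly Lipschitz, Lemma 6 applied at $p_v$ gives
$$|\hat T_v-\bar e_v|\lesssim\epsilon_v^*+\delta_v(\tau+\varepsilon^k)+n^{-1}.$$

Given positive counts, $E\epsilon_v^*\lesssim H_v^{1/2}$. If a count is zero, the error is at most $1\le H_v^{1/2}$. By (5) and Jensen's inequality, $E\sum_v\hat\omega_vH_v^{1/2}\lesssim\sqrt{S/n}$. The target average of $\eta g+\bar e_V$ has error $O(n^{-1/2})$. Since $S\le L$, the total risk is $O(r_k)$. ∎

### S6. Proof of Theorem 4

By monotonicity, it suffices to prove the lower bounds for small $\varepsilon$.

*Part (a).* The upper bound is (1) with $k=1$. For the base structure,
$$\frac{y(p_m)}{p_m}-\bar e=\frac{\delta\varepsilon f(b_m)}{6p_m}+O(\delta\varepsilon^2)\gtrsim\delta\varepsilon$$
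at every site. Every convex combination satisfies the same bound.

*Part (b).* Padding with ones shows that exactly $\operatorname{par}(j)-1$ of our partitions satisfy $|\lambda|\le j$.

Since $\operatorname{par}(k)\le K+1$, Lemma 5 and (F2) give bounded weights that sum to one and eliminate every $\Psi_\lambda$ with $|\lambda|\le k$. By (1), these weights have $B(w)\lesssim\delta\varepsilon^k$.

For the converse, take any $w$. Put $v_m=w_m/p_m$ and $A_\lambda=\sum_mv_m\Psi_\lambda(b_m)$. For the structures of Lemma 2, the bias equals
$$\bar e(v^\top p-1)+\sum_{|\lambda|\le k+1}\varepsilon^{|\lambda|-1}c_\lambda A_\lambda+O(\delta\varepsilon^{k+1}\|v\|).$$

The polynomials $\bar e$ and $c_\lambda$ are linearly independent, because setting $z=x$ turns the $c_\lambda$ into nonzero multiples of distinct monomials. By equivalence of norms for polynomials on the neighborhood in Lemma 2,
$$B(w)\ge c\delta\Big(|v^\top p-1|+\varepsilon^k\max_{|\lambda|\le k+1}|A_\lambda|\Big)-C\delta\varepsilon^{k+1}\|v\|.$$

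Since $\operatorname{par}(k+1)-1\ge K+1$, Lemma 5 and (F2) give $\max_\lambda|A_\lambda|\gtrsim\|v\|$ for almost all rates. For small $\varepsilon$ the last term is therefore absorbed. Finally, either $|v^\top p-1|\ge1/2$ or $\|v\|\gtrsim1$. In both cases $B(w)\gtrsim\delta\varepsilon^k$. ∎
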